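# Online Prediction with Missing Data: Polylogarithmic Regret When Either the Signal or the Gaps Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a bounded time series with missing observations. The benchmark is the class of all linear filters of memory $d$ and bounded gain whose coefficients may depend in any way on which observations are missing. This class has $d\,2^{d-1}$ parameters. We give a polynomial-time algorithm whose expected regret is polynomial in $d$ and $\log T$ on *every* signal, provided that the gaps come from a stationary, rapidly mixing process of unknown law. The same bound holds for *every* sequence of gaps if the signal is stationary and rapidly mixing. If both are arbitrary, regret exponential in $d$ is unavoidable. As a consequence, we obtain polylogarithmic regret on individual sequences against the Kalman filter of the best stable, invertible ARMA model in hindsight.

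## 1. Introduction

Linear prediction of a fully observed time series needs no statistical model. On any bounded sequence, an efficient online algorithm matches the best autoregressive (AR) predictor of order $d$ up to regret $O(d\log T)$. Autoregressions of logarithmic order approximate invertible ARMA models, so the guarantee extends to those as well.

Missing data breaks this theory. The right weight for one observation depends on which others are available, so a single vector of coefficients becomes a table with $2^d$ rows. The Kalman filter fills in this table from a known model. Anava, Hazan and Zeevi (2015) initiated the model-free study of the problem. They compete with AR predictors that impute missing values by their own forecasts, and obtain regret of order $2^d\sqrt T$. They asked whether the dependence on $d$ can be improved, and whether richer models such as ARMA can be handled.

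We show that the guarantees of the fully observed theory survive, up to polynomial factors, if just one of the two sequences is random. One can then compete efficiently with the entire table, even if no pattern of missing values ever repeats.

### 1.1. Informal Statement of Our Results

Let $S_t\subseteq\{1,\dots,d\}$ be the set of lags $k$ for which $X_{t-k}$ was revealed. A *filter* assigns a vector $W(S)\in\mathbb R^S$ to each set $S$ and predicts
$$\tilde X_t(W)=\sum_{k\in S_t}W(S_t)_k\,X_{t-k}.$$
Its *gain* is $\max_S\|W(S)\|_2$.

**Theorem 3.1 (informal).** *Let one of the signal and the sequence of gaps be arbitrary, and let the other be stationary with mixing time $\tau$. A polynomial-time algorithm has expected regret $B^2\tau\cdot\mathrm{poly}(d,\log T)$ under the squared loss against every filter of gain at most $B$.*

The algorithm is not told which sequence is random, or its law. The bound involves no condition number and no lower bound on the probability of observing any value or pair of values. It also holds against the best member in hindsight of a parametric family of filters (Section 4).

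### 1.2. Related Work

With complete data, logarithmic regret for AR prediction is achievable and necessary (Singer et al., 2002), and Anava et al. (2013)  treat ARMA models. Polylogarithmic regret against Kalman and related predictors is also known; see Ghai et al. (2020), Ye et al. (2026) and Pai & Zheng (2026). These results assume that every output is observed.

The closest work is that of Anava et al. (2015). They allow both sequences to be adversarial and the loss to be any smooth convex function, so our theorem does not subsume theirs. Our comparator class is the one considered for regression by Rostamizadeh et al. (2011), who proved an exponential lower bound in the fully adversarial case.

In batch learning, Le Morvan et al. (2020) and Ayme et al. (2022) study predictors that are linear on each pattern. Estimating second moments from incomplete vectors is standard (Loh & Wainwright, 2012), with guarantees that depend on observation probabilities and conditioning. The idea that random availability can make adversarial losses tractable appears for sleeping experts in Kanade et al. (2009). We know of no earlier efficient algorithm with regret polynomial in $d$ and $\log T$ against all pattern-dependent filters on individual sequences.

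Our proof adapts several known devices:

- the layered confidence levels of Auer (2002);
- recursive preconditioning (Kamath et al., 2019);
- selection of a median among independent estimates (Hsu & Sabato, 2016);
- starting a new learner in every round (Hazan & Seshadhri, 2009).

## 2. Preliminaries and Model

### 2.1. The Online Setting

In round $t=1,\dots,T$ the learner announces $\tilde X_t$ and then sees a bit $b_t$. If $b_t=1$, it sees $X_t$ and pays $(\tilde X_t-X_t)^2$. Otherwise it sees nothing and pays nothing. We call $(b_t)$ the *mask*. Values at times $t\le0$ are missing.

### 2.2. Problem Definition

For a set $\mathcal W$ of filters, the regret is
$$\mathcal R_T(\mathcal W)=\sum_{t=1}^T b_t(\tilde X_t-X_t)^2-\inf_{W\in\mathcal W}\sum_{t=1}^T b_t(\tilde X_t(W)-X_t)^2 .$$
The learner does not know $\mathcal W$. In particular, a single filter chosen with full knowledge of a fixed signal is a legitimate comparator.

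### 2.3. Our Assumptions

For a stationary process, let $\beta(\tau)$ be the total variation distance between the joint law of its past up to time $0$ and its future from time $\tau$, and the product of the two marginals. We assume the following.

**(1)** $|X_t|\le1$ for all $t$.

**(2)** One of two cases holds.

- *Case A.* The signal is an arbitrary fixed sequence, and the mask is stationary with $\beta(\tau)\le T^{-2}$.
- *Case B.* The mask is an arbitrary fixed sequence, and the signal is stationary with $\beta(\tau)\le T^{-2}$.

The learner knows $d$, $T\ge2$, $\tau$ and a gain bound $B\ge1$. Independent erasures have $\tau=1$. Bursts driven by an irreducible, aperiodic finite Markov chain have $\tau=O(\log T)$.

## 3. Our Approach

Under assumption (2), one matrix of second moments determines the best coefficients for every pattern. There are two obstacles to using this fact.

First, the matrix may be nearly singular, and some of its blocks may rarely be seen. We therefore estimate it at successively finer scales, and refine the estimate for a pattern only when the data support it.

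Second, in Case A the past need not resemble the future. We show that time splits into $O(d\log T)$ epochs such that, within each, it suffices to compete with an explicit *linear* family of dimension $O(d^2)$.

### 3.1. Notation and Definitions

**Reduction to independent rounds.** Predict zero in the first $d$ rounds. For $t>d$ put
$$x_t=\frac{(X_{t-1},\dots,X_{t-d})}{\sqrt d},\qquad y_t=\frac{X_t}{B\sqrt d},\qquad z_t=(y_t,x_t).$$
This scaling turns gain $B$ into gain $1$ and divides losses by $B^2d$. Our scaled predictions will lie in $[-1,1]$, so the losses of the learner and the comparators lie in $[0,4]$.

Run a separate learner on each residue class of $t$ modulo $d+\tau$. Successive windows in a class are $\tau$ steps apart. By induction on their number, the windows of the random sequence are within total variation $T\beta(\tau)\le1/T$ of being i.i.d. Treating them as i.i.d. changes the sum of the expected scaled regrets by at most $8$.

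It remains to solve the following *reduced problem*, whose horizon we again call $T$. We have $|y_t|\le1$, $\|x_t\|\le1$ and gain $1$, and:

- in Case A, the $z_t$ are fixed and the pairs $(S_t,b_t)$ are i.i.d.;
- in Case B, the pairs are fixed and the $z_t$ are i.i.d.

**Quadratic forms.** Consider symmetric matrices indexed by $0,\dots,d$, with the Frobenius inner product. They form a space of dimension $N=(d+1)(d+2)/2$. Put $Z_t=z_tz_t^\top$, write $\|w\|_U^2=w^\top Uw$, and let $\mathbb B_S$ be the unit ball of $\mathbb R^S$. For $w\in\mathbb R^S$ define
$$Q(\Theta,w)=\Theta_{00}-2\langle\Theta_{S0},w\rangle+w^\top\Theta_{SS}w,\qquad g(\Theta,w)=\Theta_{SS}w-\Theta_{S0}.$$
Both are linear in $\Theta$, and $Q(Z_t,w)$ is the squared error of $w$ in round $t$. Moreover,
$$Q(\Theta,w)=Q(\Theta,u)+2\langle g(\Theta,u),w-u\rangle+(w-u)^\top\Theta_{SS}(w-u).\tag{1}$$

The *target at time $s$* is $\Sigma=\frac1s\sum_{t\le s}Z_t$ in Case A, and $\Sigma=\mathbb EZ_1$ in Case B. It is deterministic in both cases. Let $u^*_S$ minimize $Q(\Sigma,\cdot)$ over $\mathbb B_S$. First-order optimality gives
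$$D_S(w):=Q(\Sigma,w)-Q(\Sigma,u_S^*)\ge\|w-u_S^*\|^2_{\Sigma_{SS}}\qquad(w\in\mathbb B_S).\tag{2}$$

**Definition 1.** A *chart* for $S$ at scale $\mu\in(0,1]$ is a pair $(U,u)$ with $U\succeq\frac\mu2I$ on $\mathbb R^S$ and $u\in\mathbb B_S$. It is *accurate* if
$$\tfrac12(\Sigma_{SS}+\mu I)\preceq U\preceq2(\Sigma_{SS}+\mu I)\qquad\text{and}\qquad D_S(u)\le4\mu .$$

The chart $(I,0)$ is accurate at scale $1$.

**Definition 2.** The *map* of a chart is the linear map
$$\Psi\Theta=\Big(U^{-1/2}\Theta_{SS}U^{-1/2},\ \ \mu^{-1/2}U^{-1/2}g(\Theta,u)\Big),$$
with the Euclidean norm on its range. We write $\Psi^\top$ for its adjoint.

If $\Psi$ comes from a chart for $S_t$ and $b_t=1$, then $\Psi Z_t$ can be computed from the revealed values.

**Parameters.** For a sufficiently large absolute constant $c_0$, set
$$\Lambda=\lceil c_0\ln(2dT)\rceil,\quad J=\lceil\log_2T\rceil,\quad G=J\Lambda,\quad\mu_j=2^{-j},$$
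$$\rho=1600\,dNG\Lambda,\qquad\theta=\frac1{300^2\rho}.$$
Each round receives an independent uniform *label* $(j,r)\in\{0,\dots,J-1\}\times\{1,\dots,\Lambda\}$.

### 3.2. Algorithm and Analysis

We use two standard forecasters for outcomes in $[-1,1]$ (see Cesa-Bianchi & Lugosi, 2006). Both are updated only when $b_t=1$.

- **VAW** (Vovk, 2001; Azoury & Warmuth, 2001), with regularization $a>0$. On any sequence of features in $\mathbb R^k$ of norm at most $P$, its regret against any linear predictor $\vartheta$ is at most $a\|\vartheta\|^2+k\ln(1+TP^2/a)$.
- **Fixed Share** (Herbster & Warmuth, 1998). Given $T$ experts predicting in $[-1,1]$, its regret against any sequence of experts with $K$ switches is $O((K+1)\log T)$.

**Algorithm 1: Summary at time $s$**

Let $\mathcal I_{jr}$ be the set of rounds $t\le s$ with label $(j,r)$. Give every $S$ the level-$0$ chart $(I,0)$. Level $j$ has scale $\mu_j$. For $j=0,\dots,J-1$:

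1. Let $\Psi_t$ be the map of the level-$j$ chart of $S_t$ if this chart exists and $b_t=1$. Otherwise let $\Psi_t=0$.
2. For each $r$, compute
$$M_{jr}=I+\sum_{t\in\mathcal I_{jr}}\Psi_t^\top\Psi_t,\qquad\Theta_{jr}=M_{jr}^{-1}\sum_{t\in\mathcal I_{jr}}\Psi_t^\top\Psi_tZ_t .$$
3. A set $S$ whose level-$j$ chart has map $\Psi$ is *promoted* if it passes three tests.
   - (a) $\Psi^\top\Psi\preceq\theta\mu_jM_{jr}$ for every $r$.
   - (b) Some $\Theta\in\{\Theta_{j1},\dots,\Theta_{j\Lambda}\}$ satisfies $\|\Psi(\Theta-\Theta_{jr})\|\le1/150$ for more than half of the indices $r$. Take the first such $\Theta$.
   - (c) $U':=\Theta_{SS}+\mu_{j+1}I\succeq\frac12\mu_{j+1}I$.
4. A promoted set gets the level-$(j+1)$ chart $(U',u')$. Here $u'$ minimizes $Q(\Theta,w)+\mu_{j+1}\|w\|^2$ over $\mathbb B_S$ to within $\mu_j/4$.

Denote the last chart of $S$ by $(U_s(S),u_s(S))$ and its scale by $\nu_s(S)$. Charts are computed only on demand.

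**Algorithm 2: Forecaster**

Run Fixed Share on the following experts, with their predictions clipped to $[-1,1]$.

- Expert $0$ predicts $\langle u_{t-1}(S_t),x_t\rangle$.
- Expert $s\in\{1,\dots,T-1\}$ predicts zero through round $s$. Afterwards it runs VAW, with $a=T^{-2}$, on the family
$$v_{s,\Theta}(S)=u_s(S)-\frac4s\,U_s(S)^{-1}g\big(\Theta,u_s(S)\big).\tag{3}$$

The prediction $\langle v_{s,\Theta}(S_t),x_t\rangle$ is linear in $(1,\Theta)\in\mathbb R^{N+1}$. Its feature vector is computable from the revealed part of $x_t$. It has norm $O(T)$, because $U_s(S)\succeq I/(4T)$. Hence expert $s$ has regret $O(N\Lambda)$ against every $v_{s,\Theta}$ with $\|\Theta\|\le2T$, on every interval starting at round $s+1$.

**Theorem 3.1.** *Under assumptions (1) and (2), run Algorithm 2 on each residue class. For every finite set $\mathcal W$ of filters of memory $d$ and gain at most $B$,*
$$\mathbb E\,\mathcal R_T(\mathcal W)=O\Big(B^2d\,(d+\tau)\big(d^6\log^9(2dT)+\log|\mathcal W|\big)\Big).$$

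The proof uses four lemmas. The first collects the properties of charts.

**Lemma 3.2.** *Let $(U,u)$ be an accurate chart for $S$ at scale $\mu$, with map $\Psi$.*

1. *For every $w\in\mathbb B_S$, $\ \|w-u\|_U^2\le4D_S(w)+24\mu$.*
2. *The map $\Psi'$ of any other accurate chart for $S$ at scale $\mu$ satisfies $\Psi'^\top\Psi'\preceq180\,\Psi^\top\Psi$.*
3. *The mean of $\|\Psi Z_t\|^2$ is at most $12d/\mu$. The mean is over $t\le s$ in Case A and over $z_t$ in Case B.*
4. *If $\|\Psi(\Theta-\Sigma)\|\le1/100$, then $\Theta$ passes test (c), and step 4 gives an accurate chart at scale $\mu/2$.*

*Proof.* (1) By (2), $\|w-u\|^2_{\Sigma_{SS}}\le2D_S(w)+8\mu$. Add $\mu\|w-u\|^2\le4\mu$ and multiply by two.

(2) Let $p_1,p_2$ be the norms of the two components of $\Psi\Theta$, and let $(U',u')$ be the other chart. We have $U\preceq4U'$, and $\|u'-u\|_U^2\le40\mu$ by part 1. Since $g(\Theta,u')=g(\Theta,u)+\Theta_{SS}(u'-u)$,
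$$\|\Psi'\Theta\|^2\le16p_1^2+4\big(p_2+\sqrt{40}\,p_1\big)^2\le180(p_1^2+p_2^2).$$

(3) Put $p=x_{t,S}^\top U^{-1}x_{t,S}\le2/\mu$. Then
$$\|\Psi Z_t\|^2=p^2+\mu^{-1}(\langle u,x_t\rangle-y_t)^2p\le6p/\mu.$$
The mean of $p$ is $\operatorname{tr}(U^{-1}\Sigma_{SS})\le2d$.

(4) Put $\Delta=\Theta-\Sigma$. Then $\pm\Delta_{SS}\preceq U/100\preceq\frac1{25}(\Sigma_{SS}+\frac\mu2I)$. This gives test (c) and the required bounds on $U'$. By (1) and part 1, every $w\in\mathbb B_S$ satisfies
$$|Q(\Delta,w)-Q(\Delta,u)|\le\frac{2\sqrt\mu\,\|w-u\|_U+\|w-u\|_U^2}{100}\le\frac{8D_S(w)+49\mu}{100}.$$
The choice of $u'$ gives $Q(\Theta,u')\le Q(\Theta,u_S^*)+3\mu/4$. Applying the last display to $u'$ and $u_S^*$ yields
$$D_S(u')\le0.75\mu+0.08D_S(u')+0.98\mu.$$
Thus $D_S(u')\le2\mu$. ∎

Let $\mathcal E_s$ be the event that all charts of the summary at time $s$ are accurate, and that tests (b) and (c) pass whenever test (a) does. Put $s_0=8G\Lambda$.

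**Lemma 3.3.** *We have $\Pr(\mathcal E_s)\ge1-1/T$ for $s\ge s_0$ in Case A, and for all $s$ in Case B.*

*Proof.* Condition on the labels, and on the data of all rounds whose labels have level below $j$. This fixes the level-$j$ charts; suppose they are accurate. Fix $r$, drop the indices $j,r$, and put $V=12d/\mu_j$. Since $\|\Sigma\|\le2$,
$$\|\Theta_{jr}-\Sigma\|_M\le\|\zeta\|+2,\qquad\zeta=M^{-1/2}\sum_{t\in\mathcal I}\Psi_t^\top\Psi_t(Z_t-\Sigma).$$
We will use
$$\sum_{t\in\mathcal I}\|M^{-1/2}\Psi_t^\top\|_F^2=\operatorname{tr}\big(M^{-1}(M-I)\big)\le N.\tag{4}$$

*Case B.* The maps $\Psi_t$ are fixed, and the summands of $\zeta$ are independent and centered. Lemma 3.2(3) and (4) give $\mathbb E\|\zeta\|^2\le NV$.

*Case A.* We first exclude an unlikely set of labelings. Let $n=|\mathcal I|$. Let $c\in\mathbb R^s$ be the orthogonal projection of $(\mathbf 1\{t\in\mathcal I\}-1/G)_{t\le s}$ onto the subspace
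$$\big\{(\langle\Theta,Z_t-\Sigma\rangle)_{t\le s}:\Theta\text{ symmetric}\big\}.$$
This subspace is deterministic and has dimension at most $N$. Apply the Chernoff bound to $n$, and Hoeffding's inequality to the coordinates of $c$ in an orthonormal basis of the subspace. Except with probability $Ge^{-\Lambda}+2GNe^{-2\Lambda}$, all $G$ groups satisfy
$$n\ge s/(2G),\qquad\|c\|^2\le N\Lambda.$$
Fix such a labeling, and let $\bar Z$ be the average of $Z_t$ over $\mathcal I$. As $\sum_{t\le s}(Z_t-\Sigma)=0$, we have $\bar Z-\Sigma=\frac1n\sum_{t\le s}c_t(Z_t-\Sigma)$. By Cauchy–Schwarz, the map $\Psi$ of *every* accurate level-$j$ chart satisfies
$$\|\Psi(\bar Z-\Sigma)\|^2\le N\Lambda\,sV/n^2.\tag{5}$$

Now condition also on the multiset of pairs $(S_t,b_t)$, $t\in\mathcal I$, and list their maps as $\Psi_{(1)},\dots,\Psi_{(n)}$. This fixes $M$. The maps are matched to the rounds by a uniform permutation $\pi$. The conditional mean of $\zeta$ is $M^{-1/2}(M-I)(\bar Z-\Sigma)$. By (5), its squared norm is at most
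$$\sum_i\|\Psi_{(i)}(\bar Z-\Sigma)\|^2\le2GN\Lambda V.$$

For any array of vectors, $\sum_ta_{\pi(t),t}$ has total variance at most $\frac1{n-1}\sum_{i,t}\|a_{it}\|^2$. Indeed, equality holds after centering the rows and columns (Hoeffding, 1951), and centering is an orthogonal projection. Take $a_{it}=M^{-1/2}\Psi_{(i)}^\top\Psi_{(i)}Z_t$. By (4) and Lemma 3.2(3), the variance of $\zeta$ is at most $NsV/(n-1)\le4GNV$. Altogether, $\mathbb E\|\zeta\|^2\le6GN\Lambda V$.

*Both cases.* We obtain $\mathbb E\|\Theta_{jr}-\Sigma\|_M^2\le\rho/(10\mu_j)$. Call $r$ good if $\|\Theta_{jr}-\Sigma\|_M^2\le\rho/\mu_j$. The indices are good independently, each with probability at least $0.9$. So more than half are good, except with probability $e^{-0.32\Lambda}$.

Suppose more than half are good and $S$ passes test (a). Every good $r$ has $\|\Psi(\Theta_{jr}-\Sigma)\|\le\sqrt{\theta\rho}=1/300$. Hence test (b) passes. The selected $\Theta$ is within $1/150$ of a good estimate, so $\|\Psi(\Theta-\Sigma)\|\le1/100$. Lemma 3.2(4) now applies, simultaneously to all such $S$. Induction on $j$ and a union bound finish the proof. ∎

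The next lemma shows that few rounds are left at coarse scales. The maps used by the algorithm change with $s$, so we compare them with a fixed family.

**Lemma 3.4.** *There is $\Xi=O(d^5\Lambda^8)$ with the following properties. In Case A, for an independent fresh pair $(S,b)$,*
$$\mathbb E[\mathbf 1_{\mathcal E_s}\,b\,\nu_s(S)]\le\Xi/s.$$
*In Case B,*
$$\sum_{t\le T}\mathbb E[\mathbf 1_{\mathcal E_{t-1}}\,b_t\,\nu_{t-1}(S_t)]\le\Xi.$$

*Proof.* Fix the target $\Sigma$. In Case A it remains the target at time $s$ throughout this proof. Let $\Phi_{j,S}$ be the map of the exact chart $(\Sigma_{SS}+\mu_jI,u_S^*)$, and put $\theta'=\theta/180^2$.

We define operators $K_{jr}^t$ and ranks $h_t(S)$ recursively, starting from $K^0_{jr}=I$. Let $h_t(S)$ be the least $j<J$ for which
$$\Phi_{j,S}^\top\Phi_{j,S}\preceq\theta'\mu_jK_{jr}^t\tag{6}$$
fails for some $r$, and let $h_t(S)=J$ if there is none. If round $t$ has label $(j,r)$, $b_t=1$ and $h_{t-1}(S_t)\ge j$, set
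$$K^t_{jr}=K^{t-1}_{jr}+\Phi_{j,S_t}^\top\Phi_{j,S_t}.$$
All other operators stay unchanged. Ranks are nondecreasing in $t$.

We claim that on $\mathcal E_s$, every $S$ reaches level $h_s(S)$. Suppose inductively that every set with $h_s(S)\ge j$ reaches level $j$. Then each round contributing to $K_{jr}^s$ also contributes to $M_{jr}$. Lemma 3.2(2) gives $K_{jr}^s\preceq180M_{jr}$. If $h_s(S)\ge j+1$, the same lemma and (6) show that $S$ passes test (a), so it is promoted. This proves the claim, and hence $\nu_s(S)\le\mu_{h_s(S)}$ on $\mathcal E_s$.

Call round $t$ *$(j,r)$-surprising* if $b_t=1$, $h_{t-1}(S_t)=j$, and (6) fails for $S_t$ and $K^{t-1}_{jr}$. If such a round also has label $(j,r)$, it multiplies $\det K_{jr}$ by at least $1+\theta'\mu_j$.

For $j<J$ we have $\|\Phi_{j,S}\|^2\le3/\mu_j^2\le3T^2$. Therefore $\ln\det K_{jr}^T\le N\ln(1+3T^3)$. The label of a round is independent of whether it is surprising. So the expected number of $(j,r)$-surprising rounds is at most $2GN\ln(1+3T^3)/(\theta'\mu_j)$. Summing over $(j,r)$ and using $T\mu_J\le1$,
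$$\sum_{t\le T}\mathbb E\big[b_t\,\mu_{h_{t-1}(S_t)}\big]\le1+\frac{2G^2N\ln(1+3T^3)}{\theta'}=:\Xi.\tag{7}$$

In Case B the target does not depend on $s$, so (7) proves the assertion. In Case A, monotonicity of the ranks shows that each of the first $s$ terms of (7) is at least $\mathbb E[b\,\mu_{h_s(S)}]$. ∎

The last lemma concerns Case A. Define
$$L_s^*(S)=\min_{w\in\mathbb B_S}\sum_{t\le s}Q(Z_t,w),\qquad A_s=\frac I{2T}+\sum_{t\le s}x_tx_t^\top .$$

**Lemma 3.5.** *Suppose $\mathcal E_s$ holds, $s'\ge s$ and $A_{s'}\preceq\frac98A_s$. Put $\Theta=\sum_{s<t\le s'}Z_t$. Then, for every $S$,*
$$Q\big(\Theta,v_{s,\Theta}(S)\big)\le L^*_{s'}(S)-L_s^*(S)+6s\,\nu_s(S).$$

*Proof.* Write $u=u_s(S)$, $\nu=\nu_s(S)$, $H=sU_s(S)/4$ and $g=g(\Theta,u)$. Accuracy and $\nu\ge1/(2T)$ give
$$H\succeq\tfrac18(A_s)_{SS}\succeq\Theta_{SS}\succeq0.$$
Since $v_{s,\Theta}(S)=u-H^{-1}g$, identity (1) yields
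$$Q\big(\Theta,v_{s,\Theta}(S)\big)\le Q(\Theta,u)-\|g\|^2_{H^{-1}}.$$
On the other hand, Lemma 3.2(1) shows that every $w\in\mathbb B_S$ satisfies
$$\begin{aligned}\sum_{t\le s'}Q(Z_t,w)-L_s^*(S)&=sD_S(w)+Q(\Theta,w)\\&\ge\|w-u\|_H^2-6s\nu+Q(\Theta,u)+2\langle g,w-u\rangle\\&\ge Q(\Theta,u)-\|g\|_{H^{-1}}^2-6s\nu .\end{aligned}$$
Minimize over $w$ and combine the two bounds. ∎

Thus one parameter $\Theta$ serves all $2^d$ patterns, although the curvature is known only up to a constant factor.

*Proof of Theorem 3.1.* We work in the reduced problem. Let $W^*(S)=u_S^*$ for the target at time $T$. We first bound the expected regret against $W^*$.

*Case B.* The summary at time $t-1$ is independent of $z_t$. So the conditional expected excess loss of expert $0$ in round $t$ is $b_tD_{S_t}(u_{t-1}(S_t))$. This is at most $4b_t\nu_{t-1}(S_t)$ on $\mathcal E_{t-1}$, and at most $4$ always. By Lemmas 3.3 and 3.4, the sum has expectation at most $4\Xi+4$. Fixed Share adds $O(\Lambda)$.

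*Case A.* The first $s_0$ rounds cost at most $4s_0$. Starting from $s=s_0$, let $s'\le T$ be maximal with $A_{s'}\preceq\frac98A_s$. Call $(s,s']$ an epoch, pay at most $4$ for round $s'+1$, and repeat from $s'+1$.

Each repetition multiplies $\det A_s$ by at least $9/8$. The determinant lies between $(2T)^{-d}$ and $(2T)^d$, so there are $O(d\Lambda)$ epochs. They are deterministic, as are their matrices $\Theta$.

Follow expert $s$ on the epoch $(s,s']$. Given the first $s$ rounds, the filter $v_{s,\Theta}$ is fixed and the pairs in the epoch are fresh. Its conditional expected loss is therefore $\mathbb E_{S,b}[b\,Q(\Theta,v_{s,\Theta}(S))]$. Combine the VAW bound with Lemmas 3.3–3.5, charging $4$ per round when $\mathcal E_s$ fails. The expected loss of expert $s$ on its epoch is at most
$$\mathbb E_{S,b}\big[b\,(L_{s'}^*(S)-L_s^*(S))\big]+6\Xi+O(N\Lambda).$$

Since $L_s^*(S)$ is nonnegative and nondecreasing in $s$, the first terms sum to at most $\mathbb E[b\,L_T^*(S)]$. This is the expected loss of $W^*$. Fixed Share adds $O(d\Lambda^2)$. The expected regret against $W^*$ is thus $O(d\Lambda\Xi)=O(d^6\Lambda^9)$.

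*The best filter in hindsight.* For $W\in\mathcal W$, let $\xi_t(W)$ be its loss minus that of $W^*$ in round $t$. These variables are independent across rounds and satisfy
$$|\xi_t|\le4,\qquad\xi_t^2\le16\,b_t\langle W(S_t)-W^*(S_t),x_t\rangle^2.$$
In both cases, (2) gives $\sum_t\mathbb E\xi_t^2\le16\sum_t\mathbb E\xi_t$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(-\frac1{16}\sum_t\xi_t)\le1$. Summing over $W$ and applying Jensen's inequality,
$$\mathbb E\max_{W\in\mathcal W}\Big(-\sum_t\xi_t(W)\Big)\le16\ln|\mathcal W|.$$
Finally, sum over the $d+\tau$ residue classes and multiply by $B^2d$. ∎

### 3.3. Efficient Implementation

A summary stores only the $G$ pairs $(M_{jr},\Theta_{jr})$. The chart of a given $S$ is found by repeating steps 3 and 4 at most $J$ times. Each repetition involves linear algebra in dimension $N$ and one quadratic minimization over a ball. Test (c) makes that quadratic strongly convex, so bisection on its Lagrange multiplier suffices.

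In each round we build one new summary, which requires charts for at most $T$ past patterns. We also update at most $T$ experts. The cost per round is $T\cdot\mathrm{poly}(d,\log T)$ arithmetic operations.

### 3.4. Some Extensions

**Assumption (2) cannot be dropped.** The following is a time series version of the observation of Rostamizadeh et al. (2011).

**Proposition 3.6.** *For every learner there are a fixed signal, a fixed mask and a filter of gain at most $2$ against which its expected regret is at least $\frac34\min\{2^{d-1},\lfloor T/(2d+1)\rfloor\}$.*

*Proof.* Use $\min\{2^{d-1},\lfloor T/(2d+1)\rfloor\}$ blocks of length $2d+1$, and leave all later rounds missing. Each block consists of the following, in order:

- $d$ missing values;
- a revealed value $1/2$;
- $d-1$ zeros, revealed in a pattern unique to the block;
- a revealed independent uniform sign.

The learner loses at least $1$ per block in expectation. Consider the filter that, on the final pattern of each block, puts twice that block's sign on lag $d$, and is zero otherwise. In all other revealed rounds lag $d$ is missing, so this filter loses $1/4$ per block. Averaging over the signs gives a fixed signal. ∎

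**Loss on the missing values.** Suppose in Case A that values are revealed independently with probability $q$. Then $b_t$ is independent of the predictions in round $t$. Against a fixed filter, the expected regret counted over *all* rounds is therefore at most $1/q$ times the bound of Theorem 3.1.

**Nonlinear features.** The reduced problem does not require the coordinates of $z_t$ to be lags. They may be any bounded functions of the window, each revealed when its arguments are. The bound is then polynomial in the number of features. This covers vector series, polynomial autoregressions and ARCH-type forecasts of $X_t^2$, all under the squared loss.

## 4. Illustrative Examples

### 4.1. Recursive AR Predictors

The predictor of Anava et al. (2015) applies an AR($p$) rule $\alpha$, with $p\le d$, after replacing each missing value by its own forecast. We start the recursion from zeros before time $t-d$. This changes nothing under their assumption that each window contains $p$ consecutive observations.

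**Corollary 4.1.** *Under assumptions (1) and (2), the expected regret against the best recursive AR predictor in hindsight with $\|\alpha\|_1\le1$ is $O((d+\tau)\,d^7\log^9(2dT))$.*

*Proof.* By induction along the window, every forecast is a combination of revealed values whose coefficients have $\ell_1$ norm at most $1$. So the gain is at most $1$. The same induction shows that the forecasts of $\alpha$ and $\alpha'$ differ by at most $(d+1)\|\alpha-\alpha'\|_1$. Apply Theorem 3.1 to a net of radius $1/((d+1)T)$, for which $\log|\mathcal W|=O(p\log(2dT))$. ∎

### 4.2. ARMA and State-Space Models

For $C\ge1\ge c>0$, let $\mathcal G(C,c)$ be the set of autocovariance sequences $\gamma$ with $|\gamma_k|\le Ce^{-c|k|}$ whose Toeplitz operator satisfies $\Gamma\succeq I$. After rescaling, every causal, invertible ARMA model belongs to such a class. So does every stable state-space model with independent, nondegenerate observation noise.

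If $O\subseteq\{1,\dots,t-1\}$ is the set of all revealed lags, the Kalman filter of the stationary model has coefficients $w=\Gamma_{OO}^{-1}\gamma_O$.

**Corollary 4.2.** *Under assumptions (1) and (2), a polynomial-time algorithm that is given $C$ and $c$ has expected regret $\tau\cdot\mathrm{poly}(C,1/c,\log T)$ against the best Kalman filter from $\mathcal G(C,c)$ in hindsight.*

*Proof.* We use the standard exponential conjugation argument of Combes and Thomas. Put $\eta=c^2/(16C)$ and $P=\operatorname{diag}(e^{\eta k})_{k\in O}$. The Schur test gives
$$\|P\Gamma_{OO}P^{-1}-\Gamma_{OO}\|\le2C\sum_{k\ge1}e^{-ck}(e^{\eta k}-1)\le\frac{8C\eta}{c^2}=\frac12 .$$
Hence $\|Pw\|\le2\|P\gamma_O\|\le B:=2C/\sqrt c$ for every $O$. The part $w_{>d}$ of $w$ beyond lag $d$ thus has norm at most $Be^{-\eta d}$.

Let $S=O\cap\{1,\dots,d\}$ and $W_\gamma(S)=\Gamma_{SS}^{-1}\gamma_S$. This filter has gain at most $B$. Subtracting the two systems of equations gives
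$$\|W_\gamma(S)-w_S\|\le\|\Gamma\|\,\|w_{>d}\|\le(3C/c)\,Be^{-\eta d}.$$
For a suitable $d=O(\eta^{-1}\log(CT/c))$, the total losses of $w$ and $W_\gamma$ differ by $O(1)$, for every bounded signal and every mask.

Finally,
$$\|W_\gamma(S)-W_{\gamma'}(S)\|\le(dB+\sqrt d)\max_{0\le k\le d}|\gamma_k-\gamma_k'|.$$
So a net with $\log|\mathcal W|=O(d\log(CdT/c))$ approximates all total losses to within $O(1)$. Apply Theorem 3.1. ∎

The order of the model is unrestricted, and in Case A the signal need not come from any model.

## 5. Discussion and Conclusion

If either the signal or the mask is stationary and rapidly mixing, one can compete efficiently with all pattern-dependent linear filters of bounded gain, with regret polynomial in $d$ and $\log T$. In this setting, and for the squared loss, this answers the questions of Anava et al. (2015) about the dependence on $d$ and about ARMA models. Without an assumption of this kind, no algorithm can achieve such a bound for the full class.

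We have not optimized the exponents. Our bound is also quadratic in the gain, so it is not polynomial for explosive recursions whose gain is exponential in $d$. It would be interesting to know whether an efficient algorithm can depend only logarithmically on the gain, and whether stationarity suffices without mixing.
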